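# What Does a Cliff Cost the Metropolis Algorithm?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doerr, El Ghazi El Houssaini, Rajabi, and Witt (GECCO 2023) bounded the expected runtime of the Metropolis algorithm (MA) on the generalized Cliff benchmark by a long combination of drift and random-walk arguments. We give a short elementary proof. By detailed balance, the expected runtime on Cliff equals the one on OneMax plus an explicit term, essentially a product of two sums. This determines the runtime up to a factor $1+o(1)$ in the whole parameter range of their theorem, and the bounds can then be read off. The formula also shows that the runtime upper bounds in both parts of the theorem are false as printed. The first lacks an additive term $\alpha e^{n/\alpha}$, and the second lacks a factor $1+O(\alpha/n)$. We prove these bounds with the necessary corrections, and all other assertions as printed or in a stronger form.

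**Keywords:** Metropolis algorithm, runtime analysis, birth-and-death chain, detailed balance.

## 1 Introduction

A heuristic that moves only between neighboring solutions cannot leave a local optimum without giving up some fitness. The Metropolis algorithm (MA) does so with a probability governed by its temperature. The Cliff benchmark isolates this mechanism, since it is the OneMax function with a single drop in fitness. Doerr, El Ghazi El Houssaini, Rajabi, and Witt [3] described how the runtime of the MA depends on the temperature and on the position and depth of the drop.

The proof of their main theorem [3, Theorem 4.6] divides a run into stages according to the sign of the drift, and it treats the two possible positions of the cliff by different arguments. Including the preparatory analysis of OneMax, it uses multiplicative and additive drift, stochastic domination, a gambler's-ruin computation, Wald's inequality, and several expansions of a recurrence.

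We replace all of these by one observation. Relative to OneMax, the cliff multiplies the stationary weight of every level before the drop by the same factor. A telescoping sum then gives the additional expected runtime exactly, wherever the cliff lies. The OneMax runtime itself is the integral of a geometric sum. Together these give one asymptotically exact formula for all cases of the theorem. On the way we also reprove the OneMax theorem of [3].

The Cliff theorem cannot be proved word for word, because its runtime upper bounds have counterexamples. In its first part, the bound can be too small by a super-polynomial factor. We prove the corrected theorem under the original hypotheses, give the counterexamples, and state conditions under which the printed form follows. The lower bounds are unaffected, and only these enter the comparison with evolutionary algorithms in [3].

## 2 Previous Works

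Jansen and Wegener [7] determined the temperatures for which the MA optimizes OneMax in polynomial time. Cliff goes back to Jägersküpper and Storch [6]. Lissovoi, Oliveto, and Warwicker [9] proved a lower bound for the MA on its classic one-parameter version. The two-parameter version and the theorems studied here are due to [3]. We know of no other proof and no earlier correction of their Cliff theorem.

Our tools are classical. Passage times of birth-and-death chains have a well-known expression in terms of the stationary distribution, see, e.g., Palacios and Tetali [11]. On OneMax, the MA is a biased Ehrenfest urn. Blom [1] represented mean transition times of the Ehrenfest urn as integrals, and Krafft and Schaefer [8] treated a two-parameter urn. The integral in Section 4.1 is of Blom's type.

In runtime analysis, the underlying recurrence appears in Droste, Jansen, and Wegener [5]. Doerr, Dremaux, Lutzeyer, and Stumpf [2] solved it to compute the duration of the last step of a hyper-heuristic on Jump. Exact runtimes were also obtained by Doerr and Kelley [4] for randomized local search on Needle functions. Ramachandran and Krishnamachari [12] use birth-and-death formulas for Metropolis walks in lattice basins.

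We keep three ideas from [3]: comparing binomial with Poisson weights, expressing the transition time just after the drop through the one just before it, and using $2.5<e$ to obtain a convergent series. Everything we need from these works is proved below.

## 3 Preliminaries

Asymptotic notation refers to $n\to\infty$, and all parameters may depend on $n$. An $o(1)$ term may have either sign, and $a\sim b$ means $a=(1+o(1))b$.

### 3.1 The Metropolis Algorithm

The MA [10] with parameter $\alpha>1$, that is, with temperature $1/\ln\alpha$, maximizes $f\colon\{0,1\}^n\to\mathbb R$ as follows. It starts at a uniformly random point. In each iteration, it obtains $y$ from the current point $x$ by flipping one uniformly chosen bit, and it moves to $y$ with probability $\min\{1,\alpha^{f(y)-f(x)}\}$. Its *runtime* is the number of iterations until it reaches the optimum.

### 3.2 The Cliff and OneMax Functions

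Let $\mathrm{OneMax}(x)=\|x\|_1$. For an integer $m<n$ and a real number $0<d<m-1$, let

$$
\mathrm{Cliff}_{d,m}(x)=\begin{cases}\|x\|_1&\text{if }\|x\|_1\le n-m,\\ \|x\|_1-d-1&\text{otherwise.}\end{cases}
$$

Both functions have the unique optimum $1^n$ and depend only on the *distance* $n-\|x\|_1$. The distance of the current point is therefore an irreducible Markov chain on $\{0,\dots,n\}$ with steps in $\{-1,0,1\}$. Its initial value $D_0$ is binomial with parameters $n$ and $1/2$.

### 3.3 Transition Times

Let $T$ be the runtime on Cliff, and let $E_i$ be the expected time to reach distance $i-1$ from distance $i$. We write $\tilde T$ and $\tilde E_i$ for the same quantities on OneMax. No level can be skipped, so

$$
E[T]=\sum_{i=1}^n\Pr[D_0\ge i]\,E_i, \tag{1}
$$

and likewise for $\tilde T$. Throughout, we use the notation

$$
\lambda=\frac n\alpha,\qquad q_j=\frac{\lambda^j}{j!},\qquad b_j=\binom nj\alpha^{-j},\qquad B_i=\sum_{j\ge i}b_j,\qquad r_i=\frac{n}{i\,b_i}.
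$$

For $1\le i<n$, these definitions give

$$
\frac{b_{i+1}}{b_i}=\frac{n-i}{\alpha(i+1)},\qquad \frac{r_i}{r_{i+1}}=\frac{n-i}{\alpha i}. \tag{2}
$$

Since $b_j=q_j\prod_{t=0}^{j-1}(1-t/n)$, we also have, for all $j\ge0$,

$$
\Bigl(1-\frac{j(j-1)}{2n}\Bigr)q_j\le b_j\le q_j. \tag{3}
$$

(For $j>n$, we have $b_j=0$ and the left side is not positive.)

The following lemma is all we need to know about the dynamics.

**Lemma 1.** *For $1\le i\le n$, we have $\tilde E_i=r_iB_i$ and*

$$
E_i-\tilde E_i=\begin{cases}(\alpha^{d+1}-1)\,B_m\,r_i&\text{if }i<m,\\ (\alpha^{d}-1)\,B_m\,r_m&\text{if }i=m,\\ 0&\text{if }i>m.\end{cases}
$$

*Proof.* Consider either function. Let $f_i$ be the fitness at distance $i$, let $p_i^{\pm}$ be the probability of moving from $i$ to $i\pm1$, and let $h_i$ be the expected time from $i$ to $i-1$, which is finite. The weights $w_i=\binom ni\alpha^{f_i-f_0}$ satisfy the detailed balance equations

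$$
w_ip_i^+=\binom{n-1}{i}\alpha^{\min\{f_i,f_{i+1}\}-f_0}=w_{i+1}p_{i+1}^-.
$$

Conditioning on the first step gives $p_i^-h_i=1+p_i^+h_{i+1}$, where the last term is absent for $i=n$. Multiplying by $w_i$ gives $w_ip_i^-h_i=w_i+w_{i+1}p_{i+1}^-h_{i+1}$, which telescopes to

$$
h_i=\frac{1}{w_ip_i^-}\sum_{j\ge i}w_j .
$$

On OneMax, $w_i=b_i$ and $p_i^-=i/n$. On Cliff, the weights $w_j$ with $j\ge m$ are multiplied by $\alpha^{d+1}$, and $p_m^-$ is multiplied by $\alpha^{-d}$. All other $w_i$ and $p_i^-$ stay the same. Substituting these values proves the claim. ∎

## 4 Mathematical Runtime Analysis

### 4.1 OneMax

By Lemma 1, the OneMax runtime is one summand of the Cliff runtime, so we compute it first. The asymptotic statement below is [3, Theorem 4.1].

**Theorem 2.** *Let $\gamma=\frac{\alpha+1}{2\alpha}$. Then*

$$
E[\tilde T]=\frac{\alpha n}{\alpha+1}\sum_{j=1}^n\frac{1-\gamma^j+b_j}{j}.
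$$

*If $\alpha=\omega(\sqrt n)$, then $E[\tilde T]\sim n\ln n+\mathbf 1_{\alpha\le n}\,\alpha e^{\lambda}$.*

*Proof.* Put $y=1-u$ and $z=1+u/\alpha$. The polynomial $z^n=\sum_j b_ju^j$ has $i$-th derivative $i!\,b_iz^{n-i}$ with respect to $u$. Taylor's formula with integral remainder therefore gives $B_i=i\,b_i\int_0^1y^{i-1}z^{n-i}\,du$. Hence, by Lemma 1 and a geometric sum,

$$
\sum_{i=1}^{k}\tilde E_i=n\int_0^1\sum_{i=1}^k y^{i-1}z^{n-i}\,du=n\int_0^1\frac{z^n-y^kz^{n-k}}{z-y}\,du .
$$

Averaging over $k=D_0$ turns $y^kz^{n-k}$ into $v^n$, where $v=(y+z)/2=1-(1-\gamma)u$. As $z-y=u(\alpha+1)/\alpha$, we obtain

$$
E[\tilde T]=\frac{\alpha n}{\alpha+1}\int_0^1\frac{z^n-v^n}{u}\,du=\frac{\alpha n}{\alpha+1}\left(\int_0^1\frac{z^n-1}{u}\,du+\int_\gamma^1\frac{1-v^n}{1-v}\,dv\right).
$$

Integrating the two polynomials term by term gives the exact formula.

Now let $\alpha=\omega(\sqrt n)$. Then $\gamma\to1/2$, so $\sum_{j=1}^n(1-\gamma^j)/j=\ln n+O(1)$. It remains to estimate $A=n\sum_{j\ge1}b_j/j$.

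If $\lambda\le\frac12\ln\ln n$, then $A$ and $\mathbf 1_{\alpha\le n}\alpha e^\lambda$ are both at most $ne^\lambda=o(n\ln n)$, and we are done. Otherwise $\lambda\to\infty$. From (2), (3), and $\frac1j\le\frac1{j+1}+\frac3{(j+1)(j+2)}$, we get

$$
\alpha b_{j+1}\le\frac{nb_j}{j}\le\alpha\Bigl(q_{j+1}+\frac3\lambda q_{j+2}\Bigr).
$$

Summing over $j\ge1$ yields

$$
\alpha\bigl((1+1/\alpha)^n-1-\lambda\bigr)\le A\le(1+3/\lambda)\,\alpha e^\lambda .
$$

Since $(1+1/\alpha)^n=e^{\lambda-O(n/\alpha^2)}\sim e^\lambda$, this shows $A\sim\alpha e^\lambda$. ∎

### 4.2 Cliff

We now state the main result. Formula (4) is new. Parts 1 and 2 are those of [3, Theorem 4.6], with the two corrections shown in boxes.

**Theorem 3.** *Let $\alpha=\omega(\sqrt n)$, $m=o(\sqrt n)$, and $1\le d<m-1$. With $\lambda=n/\alpha$, the runtime $T$ of the MA on $\mathrm{Cliff}_{d,m}$ satisfies*

$$
E[T]\sim\alpha e^{\lambda}+\alpha^{d+2}\Biggl(\sum_{j\ge m}\frac{\lambda^j}{j!}\Biggr)\Biggl(\sum_{k=0}^{m-2}\frac{k!}{\lambda^k}\Biggr). \tag{4}
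$$

*Moreover, let $k^*=\frac n{\alpha+1}$ and $\beta=\frac{2.5}{1+2.5/\alpha}\lambda$. Let $c=1$ if $m-2\le\beta$, and $c=5/3$ otherwise.*

***Part 1.** If $k^*<m+1$, then*

$$
E[T]\le\Bigl(\bigl(1+O(\tfrac\alpha n)\bigr)\frac{\lambda^{m-2}}{(m-2)!}+c+o(\tfrac\alpha n)\Bigr)E_{m-1}+\boxed{(1+o(1))\,\alpha e^{\lambda}}\,, \tag{5}
$$

$$
E[T]\ge(1-o(1))\Bigl(\frac{\lambda^{m-2}}{(m-2)!}+1\Bigr)E_{m-1}, \tag{6}
$$

*where*

$$
(1-o(1))\frac{n^2\alpha^{d-1}}{m(m-1)}\Bigl(\alpha+\frac n{m+1}\Bigr)\le E_{m-1}\le(1+o(1))\frac{n^2\alpha^{d-1}}{m(m-1)}\Bigl(\alpha+\frac{n}{(m+1)\frac{\alpha+1}{\alpha}-\lambda}\Bigr). \tag{7}
$$

***Part 2.** If $m+1\le k^*$, then*

$$
\bigl(\tfrac12-o(1)\bigr)\alpha^{d+2}e^\lambda\le E[T]\le\Bigl(1+o(1)+\boxed{O(\tfrac\alpha n)}\Bigr)\alpha^{d+2}e^\lambda. \tag{8}
$$

In Part 2, the lower bound of [3] has the coefficient $1/(\sqrt{2\pi\lambda}\,e^{1/(12\lambda)})$ in place of $\frac12$. Since $\lambda>m+1\ge4$ there, (8) is stronger.

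Besides Lemma 1 and Theorem 2, the proof needs one numerical estimate.

**Lemma 4.** *There is an absolute constant $C$ such that $\sum_{0\le k\le2.5\lambda}1/q_k\le1+C/\lambda$ for all $\lambda>0$.*

*Proof.* For $1\le k\le2.5\lambda$, we have $1/q_k=k!/\lambda^k\le a_k/\lambda$ with $a_k=k!\,(2.5/k)^{k-1}$. As $a_{k+1}/a_k\to2.5/e<1$, we can take $C=\sum_{k\ge1}a_k$. ∎

*Proof of Theorem 3.* The hypotheses imply $m\ge3$ and $\lambda=o(\sqrt n)$. Put

$$
K=\alpha^{d+1}B_m,\qquad R=\sum_{i=1}^{m-1}r_i,\qquad Q=\sum_{j\ge m}q_j,\qquad \varepsilon=\frac{m-1}{n-m+1}.
$$

Note that $\varepsilon$ is both $o(1)$ and $o(\alpha/n)$.

**The cost of the cliff.** We insert Lemma 1 into (1). Chebyshev's inequality gives $\Pr[D_0\ge m]=1-o(1)$, and (2) gives $r_m=\alpha\varepsilon r_{m-1}$. Therefore

$$
(1-o(1))\,KR\le E[T]-E[\tilde T]\le K(R+\varepsilon r_{m-1}). \tag{9}
$$

Lemma 1 also gives $E_{m-1}=\frac n{m-1}+Kr_{m-1}$ and $B_m=b_m+B_{m+1}=\frac n{mr_m}+\frac{\tilde E_{m+1}}{r_{m+1}}$. By (2),

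$$
Kr_{m-1}=\frac{(n-m+1)\,\alpha^{d-1}}{m(m-1)}\bigl(n\alpha+(n-m)\tilde E_{m+1}\bigr).
$$

Since $m=o(\sqrt n)$, it follows that

$$
E_{m-1}\sim Kr_{m-1}\sim\frac{n^2\alpha^{d-1}}{m(m-1)}\bigl(\alpha+\tilde E_{m+1}\bigr)=\omega(n\alpha^d). \tag{10}
$$

**Formula (4).** By (3), uniformly for $1\le i\le m$,

$$
r_i\sim\frac n{iq_i}=\frac\alpha{q_{i-1}}. \tag{11}
$$

Using (3) again, and $j(j-1)q_j=\lambda^2q_{j-2}$ for $j\ge m+2$, we get

$$
0\le Q-B_m\le\frac1{2n}\sum_{j\ge m}j(j-1)q_j\le\frac{(m+1)^2+\lambda^2}{2n}\,Q=o(Q).
$$

So (9) gives

$$
E[T]-E[\tilde T]\sim KR\sim\alpha^{d+2}\,Q\sum_{k=0}^{m-2}\frac1{q_k}.
$$

By Theorem 2, $E[\tilde T]=(1+o(1))\alpha e^\lambda+O(n\ln n+\alpha)$, where the term $O(\alpha)$ covers the case $\alpha>n$. By (10), this error is $o(KR)$. This proves (4).

**Part 1.** Let $i=m+1>k^*$. By (2), the terms of $\sum_{j\ge i}b_j/b_i$ start at $1$ and have successive ratios at most $\frac{n-i}{\alpha i}<1$. Hence

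$$
\frac ni\le\tilde E_i=\frac ni\sum_{j\ge i}\frac{b_j}{b_i}\le\frac{n}{i-(n-i)/\alpha}.
$$

Together with (10), this is (7).

For (6), we use $R\ge r_1+r_{m-1}$ in (9). We have $r_1/r_{m-1}\sim q_{m-2}$ by (11) and $Kr_{m-1}\sim E_{m-1}$ by (10), which gives the claim.

For (5), we combine (9) with $Kr_{m-1}\le E_{m-1}$ and (2) to obtain

$$
E[T]\le\Biggl(\sum_{k=0}^{m-2}\ \prod_{i=k+1}^{m-2}\frac{n-i}{\alpha i}+\varepsilon\Biggr)E_{m-1}+E[\tilde T].
$$

Each factor $\frac{n-i}{\alpha i}$ is at most $\lambda/i$, so the $k$-th product is at most $q_{m-2}/q_k$. As $\beta\le2.5\lambda$, Lemma 4 shows that the terms with $k\le\beta$ sum to at most $(1+C/\lambda)q_{m-2}$.

Terms with $k>\beta$ exist only if $m-2>\beta$. All their factors are at most $\frac{n-\beta}{\alpha\beta}=\frac25$, so these terms sum to at most $\sum_{j\ge0}(2/5)^j=5/3$.

Finally, $E[\tilde T]\le(1+o(1))(\alpha e^\lambda+n\ln n)$ by Theorem 2. If $\alpha\le n^{2/3}$, then $n\ln n=o(e^\lambda)$. Otherwise $n\ln n=o(\alpha^2)$, which is $o(\frac\alpha nE_{m-1})$ by (10). This proves (5).

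**Part 2.** Here $m<\lambda$. By Lemma 4, the second sum in (4) lies between $1$ and $1+C/\lambda$. For $0\le j<m$,

$$
\frac{q_{m+j}}{q_{m-1-j}}=\frac{\lambda^{2j+1}}{m\prod_{t=1}^j(m^2-t^2)}\ge1 .
$$

Thus $Q\ge\sum_{j<m}q_j$, and so $e^\lambda/2\le Q\le e^\lambda$. Now (4) gives (8). ∎

### 4.3 Comparison With the Published Bounds

The upper bounds printed in [3] are (5) and (8) without the boxed terms. In the following situations these terms are absorbed by the other error terms, so that Theorem 3 gives the printed form.

In Part 2, this happens whenever $\alpha=o(n)$. In Part 1, it happens whenever

$$
e^\lambda=O\bigl(\alpha^d(1+q_{m-2})\bigr),
$$

because then $\alpha e^\lambda=o\bigl(\frac\alpha n(1+q_{m-2})E_{m-1}\bigr)$ by (10). This condition holds if $\lambda\le\frac d2\ln n$. It also holds if $m-2\le\lambda$. Indeed, $k^*<m+1$ implies $\lambda<m+2$ for large $n$, and Stirling's formula then gives $q_{m-2}=\Omega(e^\lambda/\sqrt m)$.

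In general, neither correction can be omitted.

**Proposition 5.** *Without the boxed terms, inequality (5) is false both in the case $m-2>\beta$ and in the case $m-2\le\beta$, and the upper bound in (8) is false.*

*Proof.* For (5), let $d=1$, $M=\lceil\ln^2n\rceil$, $m=M+2$, and $\lambda\in\{M/3,M/2\}$. The hypotheses of Part 1 hold, and $E_{m-1}=O(n^3)$ by (7). We use $q_M\le(e\lambda/M)^M$ and the bound $E[T]\ge e^\lambda$, which follows from (4) for large $n$.

- If $\lambda=M/3$, then $m-2>\beta$. The bound without the box is $O(n^3)$, whereas $E[T]\ge e^{M/3}$.
- If $\lambda=M/2$, then $m-2\le\beta$ for large $n$. The bound without the box is $O(n^3(e/2)^M)$, whereas $E[T]\ge(\sqrt e)^M$, and $\sqrt e>e/2$.

In both cases the bound is too small by a factor $n^{\Omega(\log n)}$.

For (8), let $d=1$, $m=3$, and $\alpha=n/5$. Then $k^*\to5$, so Part 2 applies. Formula (4) gives

$$
\frac{E[T]}{\alpha^{d+2}e^\lambda}\longrightarrow\Bigl(1-\frac{1+5+25/2}{e^5}\Bigr)\Bigl(1+\frac15\Bigr)>1.05 . \qquad ∎
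$$

Each discrepancy comes from a single step of the original proof. In [3, Appendix B.1], the sum $\sum_{j=1}^{m-2}q_j$ is estimated, for $\lambda>1$, by treating its last term as the largest. This is correct only for $m-2\le\lambda$, and for $m$ well above $\lambda$ the sum is close to $e^\lambda-1$. In [3, Appendix B.2], the factor $1+O(\alpha/n)$ is derived but is lost in the final substitution.

The first correction matters for the choice of the temperature. Let $d$ be constant and $m=\omega(\log n)$. The value $\alpha\sim en/m$ minimizes the lower bound used in [3, Section 4.3], but by (4) it has a super-polynomial expected runtime of at least $e^{(1-o(1))m/e}$. In contrast, $\alpha=n$ gives $O(n^{d+2})$ by (5) and (7).

## 5 Conclusions

For the MA, a cliff is a reweighting of the OneMax levels. Its cost is, up to lower-order terms, the product $KR$ of the stationary weight before the drop and the total resistance of the levels after it. This observation gives a short proof of the corrected Cliff theorem of [3] and replaces its upper and lower bounds by one asymptotic formula.

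The argument uses that the distance changes by at most one per iteration. With the global mutation operators proposed in [3], detailed balance still holds, but the transition times no longer telescope. It would be interesting to know whether a similar product formula holds approximately in that setting.
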